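# Robust counterparts for bounded and unbounded uncertain parameters without duality theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matthews, Guzman, and Floudas used conic duality to derive robust counterparts for linear constraints containing both bounded and unbounded uncertain parameters. In this work, their generalized interval + box, interval + ellipsoidal, and interval + polyhedral counterparts are proven from a single algebraic identity. The coefficients of the bounded parameters are truncated at a common level, and a worst-case realization matching that truncation is written down. No duality, separation, or compactness argument is needed for these three sets. For independent parameters, the same identity gives the *a priori* bound on constraint violation. The more general counterpart, for finitely many $p$-norm constraints on arbitrary subsets of the parameters, is proven in full by a short nearest-point argument.

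*Keywords:* Robust optimization; Robust counterparts; Uncertainty sets; Probabilistic bounds

## 1. Introduction

A robust counterpart replaces the requirement that a constraint hold throughout an uncertainty set by finitely many deterministic constraints. For bounded parameters, the standard examples are the interval counterpart of Soyster (1973), the interval + ellipsoidal counterpart of Ben-Tal and Nemirovski (2000), and the interval + polyhedral counterpart of Bertsimas and Sim (2004). Matthews et al. (2017) allowed bounded and unbounded parameters in the same constraint. They obtained three generalized counterparts from a formula for intersecting $p$-norm constraints, and verified the properties required by the probabilistic bounds of Guzman et al. (2016).

The substantial part of such a result is exactness: every robust solution must be feasible for the counterpart. The standard method dualizes the inner maximization (Ben-Tal et al., 2009; Gorissen et al., 2015), and Matthews et al. (2017) do so over a product of norm cones. The shortest alternatives known to us use the support function of an intersection (Rockafellar, 1970, Corollary 16.4.1; Ben-Tal et al., 2015) or the duality between sums and intersections of normed spaces (Bergh and Löfström, 1976, Section 2.7). All of these routes obtain the auxiliary variables from an existence theorem that rests on convex separation.

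For the three generalized counterparts, this step can be removed. We give the auxiliary variables and a worst-case realization together, and check that their values agree. The box requires a comparison of its radius with 1, the ellipsoid requires the intermediate value theorem, and the polyhedron requires sorting. For arbitrary intersections the saving is more modest. There, the classical nearest-point proof of separation is carried out on one compact set, which eliminates dual cones, constraint qualifications, and any separate proof of dual attainment.

The ingredients have precedents. Truncations are known to give optimal decompositions in interpolation theory (Nilsson and Peetre, 1986; Cwikel and Keich, 2001). The sorting rule is that of Dantzig (1957), and a scalar threshold for the budget set appears in Bertsimas and Sim (2003). The descent step in the nearest-point argument is that of Frank and Wolfe (1956) and Gilbert (1966), and Dax (1997) used least squares to prove Farkas' lemma. The probability argument follows Ben-Tal and Nemirovski (2000) and Matthews et al. (2017). The contribution here is an elementary and self-contained proof of known results.

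Section 2 fixes notation, and Section 3 treats arbitrary intersections. Section 4 proves the three generalized counterparts and Section 5 proves the probabilistic statements; neither depends on Section 3. Section 6 gives an example.

## 2. Background

Counterparts are formed one constraint at a time, so the constraint index is omitted. Let $J=\{1,\dots,n\}$, $n\ge1$, index the uncertain coefficients $a_j+\xi_j\hat a_j$, where $\hat a_j>0$. The robust constraint over a set $U$ is

$$\sum_j a_jx_j+\sum_{j\in J}\xi_j\hat a_jx_j\le b\qquad\forall \xi\in U.$$

Fix $x$, whose entries may be continuous or integer, and define

$$c_j:=\hat a_jx_j\quad(j\in J),\qquad s:=b-\sum_j a_jx_j .$$

The constraint becomes

$$c^T\xi\le s\qquad\forall\xi\in U.\tag{1}$$

The set $J$ is partitioned into the bounded indices $J^{(b)}$, for which $|\xi_j|\le1$, and the unbounded indices $J^{(u)}$. Either part may be empty.

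Exponents $p,q\in[1,\infty]$ always satisfy $1/p+1/q=1$. We use Hölder's inequality, $g^T\xi\le\|g\|_q\|\xi\|_p$, and its equality case: for every $\xi$, some $g$ with $\|g\|_q\le1$ has $g^T\xi=\|\xi\|_p$. One takes the sign vector of $\xi$ for $p=1$, a signed coordinate vector for $p=\infty$, and a multiple of $(\operatorname{sign}(\xi_j)|\xi_j|^{p-1})_j$ otherwise.

## 3. Robust counterparts for arbitrary intersections of norm constraints

The following is counterpart (22) of Matthews et al. (2017), stated for any finite number of norms.

**Theorem 1.** *For $k=1,\dots,m$, let $p_k\in[1,\infty]$, let $\Delta_k\ge0$, and let $D_k$ be a diagonal matrix with entries in $\{0,1\}$. Let*

$$U=\{\xi:\|D_k\xi\|_{p_k}\le\Delta_k\ \ \forall k\}.$$

*Then (1) holds if and only if there are $u^{(1)},\dots,u^{(m)}\in\mathbb R^n$ with*

$$\sum_kD_ku^{(k)}=c,\qquad\sum_k\Delta_k\|u^{(k)}\|_{q_k}\le s.\tag{2}$$

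**Proof.** If (2) holds and $\xi\in U$, then $c^T\xi=\sum_k(u^{(k)})^TD_k\xi\le s$ by Hölder's inequality.

Conversely, assume (1), so that $s\ge0$, and suppose first that every $\Delta_k>0$. The set

$$Y:=\Big\{\sum_kD_ku^{(k)}:\ \sum_k\Delta_k\|u^{(k)}\|_{q_k}\le s\Big\}$$

is nonempty, compact, and convex. Let $y\in Y$ be nearest to $c$ in the Euclidean norm, and put $r:=c-y$. It suffices to show that $r=0$.

Let $\mu:=\max_k\|D_kr\|_{p_k}/\Delta_k$. For every $\lambda>\mu$ we have $r/\lambda\in U$, so (1) gives $c^Tr\le s\mu$. Take an index $k$ attaining $\mu$, and a vector $g$ with $\|g\|_{q_k}\le1$ and $g^TD_kr=\|D_kr\|_{p_k}$. Then $v:=(s/\Delta_k)D_kg$ lies in $Y$, and $v^Tr=s\mu\ge c^Tr$. For $0<\varepsilon\le1$,

$$\|r\|_2^2\overset{1}{\le}\|r-\varepsilon(v-y)\|_2^2\overset{2}{\le}(1-2\varepsilon)\|r\|_2^2+\varepsilon^2\|v-y\|_2^2,$$

where 1 holds because $y+\varepsilon(v-y)\in Y$, and 2 holds because $(v-y)^Tr\ge(c-y)^Tr=\|r\|_2^2$. Hence $2\|r\|_2^2\le\varepsilon\|v-y\|_2^2$, and letting $\varepsilon\to0$ gives $r=0$.

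A constraint with $\Delta_k=0$ only forces some coordinates of $\xi$ to vanish. Delete all such constraints and coordinates, and apply the result to what remains, using the vacuous constraint $D=0$, $\Delta=1$ if no other is left. Then place each deleted $c_j$, at no cost, in one vector $u^{(k)}$ with $\Delta_k=0$ and $(D_k)_{jj}=1$. □

## 4. Generalized interval + $p$-norm uncertainty sets

For $\Delta\ge0$, consider

$$U=\{\xi:\ |\xi_j|\le1\ \ \forall j\in J^{(b)},\quad\|\xi\|_p\le\Delta\}.\tag{3}$$

Call $\zeta\in\mathbb R^n$ *admissible* if $\zeta_j=c_j$ for all $j\in J^{(u)}$. The counterpart requires an admissible $\zeta$ with

$$F(\zeta):=\sum_{j\in J^{(b)}}|c_j-\zeta_j|+\Delta\|\zeta\|_q\le s.\tag{4}$$

For every $p$, this is (2) for the two constraints in (3), with $u^{(2)}=\zeta$ and the unused entries of $u^{(1)}$ set to zero. For $p\in\{1,2,\infty\}$, however, Theorem 1 is unnecessary.

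The direct proof uses the following identity, valid for every admissible $\zeta$ and every $\xi\in\mathbb R^n$:

$$F(\zeta)-c^T\xi=\sum_{j\in J^{(b)}}\Big[|c_j-\zeta_j|-(c_j-\zeta_j)\xi_j\Big]+\Big[\Delta\|\zeta\|_q-\zeta^T\xi\Big].\tag{5}$$

For $t\ge0$, define the admissible vector $\zeta(t)$ by truncation:

$$\zeta_j(t):=\begin{cases}\operatorname{sign}(c_j)\min\{|c_j|,t\}& j\in J^{(b)},\\ c_j& j\in J^{(u)}.\end{cases}$$

**Theorem 2.** *Let $U$ be given by (3), with $p\in\{1,2,\infty\}$ and $\Delta\ge0$. Then (1) holds if and only if some admissible $\zeta$ satisfies (4). In that case $\zeta$ may be taken to be a truncation $\zeta(t)$.*

**Proof.** For $\xi\in U$, every bracket in (5) is nonnegative, so (4) implies (1). For the converse, it suffices to find $t\ge0$ and $\xi\in U$ that make every bracket zero, since then $F(\zeta(t))=c^T\xi\le s$.

If $\Delta=0$ or $c=0$, take $\xi=0$ and $t=\|c\|_\infty$. Otherwise, change signs of coordinates and discard those with $c_j=0$, setting $\xi_j=0$ there. We may thus assume that $\Delta>0$ and every $c_j>0$. The brackets vanish provided that

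$$\xi_j=1\ \text{ whenever }\zeta_j(t)<c_j,\qquad\text{and}\qquad\zeta(t)^T\xi=\Delta\|\zeta(t)\|_q.\tag{6}$$

If all indices are bounded and $\mathbf 1:=(1,\dots,1)\in U$, then $t=0$ and $\xi=\mathbf 1$ satisfy (6). Call this the *interval case*, and exclude it from now on.

*Generalized Interval + Box* ($p=\infty$): If $\Delta\le1$, take $t=\|c\|_\infty$ and $\xi=\Delta\mathbf 1$. If $\Delta>1$, take $t=0$, with $\xi_j=1$ on $J^{(b)}$ and $\xi_j=\Delta$ on $J^{(u)}$. In both cases $\xi\in U$, the truncated coordinates have $\xi_j=1$, and $\xi_j=\Delta$ wherever $\zeta_j(t)\neq0$. Thus (6) holds.

*Generalized Interval + Ellipsoidal* ($p=2$): The function $\|\zeta(t)/t\|_2$ is continuous for $t>0$ and tends to $0$ as $t\to\infty$. It exceeds $\Delta$ for small $t$. Indeed, an unbounded index contributes $c_j/t\to\infty$, and if there is none then $\zeta(t)/t=\mathbf 1\notin U$ for small $t$. Choose $t$ at which the function equals $\Delta$, and put $\xi:=\zeta(t)/t$. Then $\xi\in U$, the truncated coordinates have $\xi_j=1$, and $\zeta(t)^T\xi=\Delta\|\zeta(t)\|_2$. Thus (6) holds.

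*Generalized Interval + Polyhedral* ($p=1$): Order the indices so that $c_1\ge\dots\ge c_n$. Distribute the total $\Delta$ among $\xi_1,\xi_2,\dots$ in this order, filling each to capacity before moving on. The capacity is $1$ on $J^{(b)}$ and infinite on $J^{(u)}$. Outside the interval case all of $\Delta$ is used, so $\xi\in U$ and $\sum_j\xi_j=\Delta$. Let $\ell$ be the last index with $\xi_\ell>0$, and put $t:=c_\ell$. Each $j<\ell$ is bounded and has $\xi_j=1$ and $\zeta_j(t)=t$. Each $j\ge\ell$ has $\zeta_j(t)=c_j\le t$. Hence $\zeta(t)^T\xi=\Delta t=\Delta\|\zeta(t)\|_\infty$, and (6) holds. □

The published counterparts are (4) written in the variables $z_j:=\zeta_j/\hat a_j$, $j\in J^{(b)}$, as recorded below.

### 4.1. The interval + box counterpart

For $p=\infty$ and $\Delta=\Psi$, (4) reads

$$\sum_ja_jx_j+\sum_{j\in J^{(b)}}\hat a_j|x_j-z_j|+\Psi\Big[\sum_{j\in J^{(b)}}\hat a_j|z_j|+\sum_{j\in J^{(u)}}\hat a_j|x_j|\Big]\le b.\tag{GIB-RC}$$

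### 4.2. The interval + ellipsoidal counterpart

For $p=2$ and $\Delta=\Omega$, (4) reads

$$\sum_ja_jx_j+\sum_{j\in J^{(b)}}\hat a_j|x_j-z_j|+\Omega\sqrt{\sum_{j\in J^{(b)}}\hat a_j^2z_j^2+\sum_{j\in J^{(u)}}\hat a_j^2x_j^2}\le b.\tag{GIE-RC}$$

### 4.3. The interval + polyhedral counterpart

For $p=1$ and $\Delta=\Gamma$, introducing $w\ge\|\zeta\|_\infty$ in (4) gives

$$\begin{gathered}\sum_ja_jx_j+\sum_{j\in J^{(b)}}\hat a_j|x_j-z_j|+\Gamma w\le b,\\ w\ge\hat a_j|z_j|\ \ \forall j\in J^{(b)},\qquad w\ge\hat a_j|x_j|\ \ \forall j\in J^{(u)}.\end{gathered}\tag{GIP-RC}$$

For fixed $w\ge0$, the least value of $|c_j-\zeta_j|$ subject to $|\zeta_j|\le w$ is $\max\{|c_j|-w,0\}$. Therefore (GIP-RC) admits the same $x$ as

$$\begin{gathered}\sum_ja_jx_j+\sum_{j\in J^{(b)}}\pi_j+\Gamma w\le b,\qquad w\ge0,\\ \pi_j\ge0,\ \ w+\pi_j\ge\hat a_j|x_j|\ \ \forall j\in J^{(b)},\qquad w\ge\hat a_j|x_j|\ \ \forall j\in J^{(u)}.\end{gathered}\tag{7}$$

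This is the Bertsimas–Sim form, numbered (44) in Matthews et al. (2017). The condition $w\ge0$ is not displayed there. It is automatic when $J^{(u)}\ne\emptyset$, but is needed when $J^{(u)}=\emptyset$ and $\Gamma>n$.

## 5. Probabilistic bounds for the generalized counterparts

Identity (5) also gives Propositions 1–3 of Matthews et al. (2017), which are the facts they use to apply the bounds of Guzman et al. (2016).

**Theorem 3.** *Let $p\in[1,\infty]$ and $\Delta\ge0$, and let an admissible $\zeta$ satisfy (4). Put $\delta:=\zeta/\|\zeta\|_q$, or $\delta:=0$ if $\zeta=0$. Let the $\xi_j$ be independent, with $|\xi_j|\le1$ almost surely for $j\in J^{(b)}$. Then, for every $\theta>0$,*

$$\Pr\{c^T\xi>s\}\le\Pr\{\delta^T\xi>\Delta\}\le e^{-\theta\Delta}\prod_{j\in J}\mathbf E\,e^{\theta\delta_j\xi_j},\tag{8}$$

*where the right-hand side may be infinite. Moreover, every $|\delta_j|\le1$, and the bounds in Table 1 hold.*

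**Table 1.** Upper bounds on the norms of $\delta$.

| Generalized set | $q$ | $\lVert\delta\rVert_1$ | $\lVert\delta\rVert_2$ |
|---|---|---|---|
| Interval + box | $1$ | $1$ | $1$ |
| Interval + ellipsoidal | $2$ | $\sqrt n$ | $1$ |
| Interval + polyhedral | $\infty$ | $n$ | $\sqrt n$ |

**Proof.** If $c^T\xi>s$, the left-hand side of (5) is negative. The brackets indexed by $J^{(b)}$ are almost surely nonnegative, so the last bracket is negative. This forces $\zeta\ne0$ and $\delta^T\xi>\Delta$, which proves the first inequality in (8). The second follows from Markov's inequality for $e^{\theta\delta^T\xi}$ and independence. The remaining claims follow from $\|\delta\|_q\le1$ and

$$\|\delta\|_\infty\le\|\delta\|_2\le\|\delta\|_1\le\sqrt n\,\|\delta\|_2\le n\|\delta\|_\infty.\qquad\square$$

## 6. Computational example

The first example of Matthews et al. (2017) has $\hat a=(0.4,0.5,0.3)$, $J^{(b)}=\{1,3\}$, and $J^{(u)}=\{2\}$. At $x=(2,0.6,0.5)$, we have $c=(0.8,0.3,0.15)$. Table 2 lists the pairs constructed in the proof of Theorem 2 for $\Delta=1.5$. In each row, the equality $c^T\xi=F(\zeta(t))$ certifies that $\xi$ is a worst case and that $\zeta(t)$ is optimal.

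**Table 2.** Truncations and matching worst-case realizations.

| Generalized set | $t$ | $\zeta(t)$ | $\xi$ | $c^T\xi=F(\zeta(t))$ |
|---|---|---|---|---|
| Interval + box | $0$ | $(0,\,0.3,\,0)$ | $(1,\,1.5,\,1)$ | $1.400$ |
| Interval + ellipsoidal | $0.3$ | $(0.3,\,0.3,\,0.15)$ | $(1,\,1,\,0.5)$ | $1.175$ |
| Interval + polyhedral | $0.3$ | $(0.3,\,0.3,\,0.15)$ | $(1,\,0.5,\,0)$ | $0.950$ |

## 7. Conclusions

The three generalized counterparts follow from identity (5). Its brackets are nonnegative on the uncertainty set, so the counterparts are safe. They vanish at a truncation and a matching realization, so the counterparts are exact. When the bounded parameters respect their bounds, only the last bracket can be negative, which gives the *a priori* probability bound for independent parameters. The counterpart for arbitrary intersections of $p$-norm constraints requires only Hölder's inequality, with its equality case, and a nearest point in a compact convex set.
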